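# The Resolution Limit of Quadratic and Polynomial Neurons

Claude

*Autonomous unpublished manuscript*

**Summary.** Fan, Xiong and Wang showed that quadratic neurons can save exponentially many neurons on a radial function. They also built universal approximators from narrow quadratic modules and from Kolmogorov superpositions of polynomials. We ask how far these results can go when weights and activation functions are unrestricted. (1) How fine a pattern can $N$ neurons with pre-activations of degree $D$ reproduce? (2) Can a Kolmogorov-type network reach this limit? (3) Do quadratic neurons improve the worst-case approximation rate? (4) Is an exponential saving typical in high dimension? Four theorems answer these questions. For functions of $d$ variables with $r$ bounded derivatives, the worst-case error is at least a constant times $(DN^{1/(d-1)})^{-r}$. This order is exact when either $N$ or $D$ is fixed, and exact up to a logarithmic factor when both grow. For a random polynomial of degree $n$ under Gaussian inputs, quadratic neurons save at most a factor $O(d^2\log(nd))$.

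## 1 Introduction

A neuron applies an activation function to an inner function of its input. If the activations may be chosen freely, two extreme cases are well understood. For linear inner functions, Maiorov [1] proved that $N$ neurons approximate functions of smoothness $r$ in $d$ variables with worst-case error of order $N^{-r/(d-1)}$. For continuous inner functions, Kolmogorov [2] proved that $2d+1$ neurons represent every continuous function exactly.

Quadratic neurons lie between these cases. Building on Eldan and Shamir [3], Fan, Xiong and Wang [4, Theorem 1] exhibited a function that needs exponentially many conventional neurons in one hidden layer, but only polynomially many quadratic ones. They also gave two universal approximators. One adds the outputs of quadratic modules of width four [4, Section 3.2]. The other replaces the functions in Kolmogorov's formula by polynomials, which a quadratic network computes exactly [4, Theorem 3].

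All three architectures are sums of terms $\sigma(q_1(x),\dots,q_s(x))$ with polynomial $q_j$, and [4] gives no lower bound for such sums. Counting parameters does not give one, because each $\sigma$ has infinitely many and large terms may cancel. We therefore ask four questions:

1. What resolution can such a sum achieve?
2. Is that resolution attainable with inner functions of Kolmogorov's form?
3. What are the optimal sizes of the three architectures?
4. How much do quadratic neurons save on a typical high-dimensional target?

Our answers involve the quantity
$$R=D\,N^{1/(d-s)},$$
where $N$ is the number of terms and $D$ bounds the inner degree. By Theorem 1, no such sum does appreciably better than the zero function on a random checkerboard with cells much smaller than $1/R$. Theorem 2 reaches this resolution up to a logarithm. Theorem 3 gives the resulting approximation rates, and shows that no fixed degree improves Maiorov's exponent. Theorem 4 limits the typical saving of quadratic neurons, with constants independent of the dimension.

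The closest earlier results concern special inner functions. Maiorov treated linear forms [1] and distances to movable centers [5]. Geuchen et al. [6] obtained the order $N^{-r/(d-s)}$ for linear maps into $\mathbb R^s$, which is our case $D=1$. Vitushkin and Henkin [7] proved non-representability for fixed smooth inner functions, whereas our inner functions may depend on the target. The lower bound of Liao et al. [8] concerns quadratic neurons of the form $\sigma(b\|x\|^2+c)$. Wei et al. [9] proved exponential lower bounds for superpositions of Gaussian quantum states, in which the outer function is an exponential. To our knowledge, the optimal rate was not known for general quadratic neurons, nor was its dependence on the degree.

Several ingredients are borrowed. Testing a network against polynomials is Maiorov's strategy. The identities in Lemma 1 are a version with boundary of the relations defining the Brieskorn lattice [10]. The volume argument for complex varieties follows Demmel [11]. The upper bound uses Kolmogorov's idea of giving each cell its own address, together with the classical divided-difference device [12].

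## 2 Preliminaries

Throughout, $d\ge2$, $1\le s<d$ and $r\ge1$ are integers, and $\Omega=[0,1]^d$. The positive constants $c,C$ depend only on $d$ and $r$ and may change from line to line. Logarithms are natural.

**Quadratic Neuron:** The neuron of [4] applies an activation to
$$(w_r\cdot x+b_r)(w_g\cdot x+b_g)+\sum_jw_{b,j}x_j^2+b.$$
It includes the conventional neuron. Our lower bounds allow every quadratic polynomial.

**Units and Networks:** A *unit* is a function $\sigma\circ q\in L^1(\Omega)$, where $q=(q_1,\dots,q_s)$ consists of real polynomials of degree at most $D$ and $\sigma:\mathbb R^s\to\mathbb R$ is Borel. The class $\mathcal M(N,D,s)$ consists of sums of $N$ units, each with its own $\sigma$ and $q$. A polynomial is *separable* if it has Kolmogorov's form $\sum_jh_j(x_j)$.

**Function Space $\mathcal F_r^d$:** This is the set of functions on $\Omega$ whose weak derivatives of orders $0,\dots,r$ are bounded by one in absolute value. We put
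$$E_p(N,D,s)=\sup_{f\in\mathcal F_r^d}\ \inf_{F\in\mathcal M(N,D,s)}\|f-F\|_{L^p(\Omega)}.$$
Each $f\in\mathcal F_r^d$ has a $2\pi$-periodic extension with $W^{r,\infty}$ norm at most $C$. By Jackson's theorems, $f$ is uniformly within $Ck^{-r}$ of a polynomial of degree at most $k$. It is also within $Ck^{-r}$ of a trigonometric polynomial with frequencies $\|\omega\|_\infty\le k$.

**Random Checkerboard:** Divide $\Omega$ into $m^d$ equal cubes $Q_\nu$, $\nu\in\{0,\dots,m-1\}^d$. Put $b_\xi=\sum_\nu\xi_\nu\mathbf 1_{Q_\nu}$, where the $\xi_\nu$ are independent uniform signs.

**Varieties:** A *variety* is an irreducible complex affine algebraic set. We write
$$\kappa(Y)=\max\{\dim Y,\ \log\deg Y\}$$
and use four standard facts.

- **(V1)** Under Cartesian products, dimensions add and degrees multiply. The Zariski closure of a linear image of $Y$ has dimension and degree at most those of $Y$ [13].
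- **(V2)** The Zariski closure of the image of a polynomial map of degree at most $k$ on $\mathbb C^t$ has dimension at most $t$ and degree at most $k^t$. This follows from Bézout's inequality [13].
- **(V3)** Consider $a+M$ equations on $\mathbb C^a\times\mathbb C^M$, each of degree at most $s$ in the first block and at most one in the second. They have at most $s^a\binom{a+M}{a}$ isolated solutions [14].
- **(V4)** Let $\dim Y=t$, and let $B$ be a Euclidean ball of radius $\rho$. The $2t$-dimensional volume of $Y\cap B$ is at most $(\deg Y)\pi^t\rho^{2t}/t!$. It is at least $\pi^t\rho^{2t}/t!$ if the center of $B$ lies on $Y$ [15].

## 3 Four Theorems

We state all four results before proving them.

***Theorem 1:*** *For every $\delta\in(0,1)$ there is $A=A(d,\delta)$ with the following property. If $N,D\ge1$ and $m\ge AR$, then with probability at least $1-\exp(-\delta^2m^d/144)$,*
$$\|b_\xi-F\|_{L^1(\Omega)}\ge1-\delta\qquad\text{for all }F\in\mathcal M(N,D,s).$$

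***Theorem 2:*** *There is $N_0=N_0(d,r)$ such that, for all $N\ge N_0$, $D\ge1$ and $f\in\mathcal F_r^d$, some $F\in\mathcal M(N,D,s)$ with separable inner polynomials and smooth outer functions satisfies*
$$\|f-F\|_\infty\le C\left(\frac{\min\{D,\log(2ND)\}}{R}\right)^r.$$

***Theorem 3:*** *For all $N,D\ge1$ and $1\le p\le\infty$,*
$$cR^{-r}\le E_p(N,D,s)\le C\Lambda^rR^{-r},\qquad \Lambda=\min\{D,\ N^{1/(d-s)},\ \log(2ND)\}.$$
*In particular, $E_p$ has exact order $R^{-r}$ when $D$ is fixed and when $N$ is fixed.*

***Theorem 4:*** *For every $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, such that the following holds for all $d\ge2$ and $n\ge1$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with orthonormal Hermite polynomials $h_\alpha$. With independent uniform signs $\xi_\alpha$, put*
$$M=\binom{n+d}{d},\qquad H=\binom{n+d-1}{d-1},\qquad f=M^{-1/2}\sum_{|\alpha|\le n}\xi_\alpha h_\alpha .$$

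1. *The function $f$ is a sum of $H$ conventional neurons with polynomial activations.*
2. *With probability at least $1-\exp(-\delta^2M/16)$, every sum $F$ of at most $c_\delta H/(d^2\log(nd+1))$ quadratic neurons in $L^2(\gamma)$, with arbitrary activations, satisfies $\|f-F\|_{L^2(\gamma)}\ge1-\delta$.*

### 3.1 Theorem 1

**Key Idea for Proving Theorem 1:** A unit is constant along the fibers of $q$. Integration by parts turns this into linear equations for its moments, and the equations do not involve $\sigma$. They leave only $O(n^sD^{d-s})$ of the moments of degree at most $n$ free. As $q$ varies, the moment vectors therefore stay on a variety of small dimension. Because the equations are linear in the moments, this variety also has small degree. Such a variety cannot pass near most sign vectors.

Let $\mathcal P_n$ be the space of polynomials of degree at most $n$, and let $M=\dim\mathcal P_n$. The *moment vector* of $g$ is the functional $P\mapsto\int_\Omega gP$ on $\mathcal P_n$, regarded as a point of $\mathbb C^M$. For $S\subset\{1,\dots,d\}$ with $|S|=s+1$ and a multi-index $\beta$, define
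$$u_{S,\beta}=x^\beta\prod_{j\in S}x_j(1-x_j),\qquad J_{S,\beta}(q)=\det\frac{\partial(q_1,\dots,q_s,u_{S,\beta})}{\partial(x_j)_{j\in S}}.$$
We use only pairs with $|\beta|+s(D+1)+1\le n$, so that $J_{S,\beta}(q)\in\mathcal P_n$.

**Lemma 1:** (a) For every real $q$ and every smooth $\sigma$,
$$\int_\Omega\sigma(q)\,J_{S,\beta}(q)\,dx=0.$$
(b) For some $q$, the polynomials $J_{S,\beta}(q)$ span a subspace of $\mathcal P_n$ of codimension at most
$$K=\binom ds(n+1)^s(D+1)^{d-s}.$$

Proof: (a) Write $u=u_{S,\beta}$. Expanding along the last row gives $J_{S,\beta}(q)=V\cdot\nabla u$, where $V_j$ is a cofactor for $j\in S$ and $V_j=0$ otherwise. The cofactor identity for Jacobian matrices gives $\operatorname{div}V=0$. Also $V\cdot\nabla q_i=0$, since this is a determinant with two equal rows. Hence
$$\sigma(q)J_{S,\beta}(q)=\operatorname{div}\big(\sigma(q)\,u\,V\big).$$
On the faces $x_j\in\{0,1\}$ we have $u=0$ if $j\in S$, and $V_j=0$ otherwise. The divergence theorem proves (a).

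(b) Take $q_i=\sum_{j=1}^dj^{\,i}x_j^D$. Every $s\times s$ minor of the matrix $(j^{\,i})$ is nonzero by Vandermonde's formula. The part of highest degree of $u_{S,\beta}$ is $\pm x^{\beta+2\cdot\mathbf 1_S}$. The part of highest degree of $J_{S,\beta}(q)$ is therefore
$$\sum_{l\in S}c_l\,x^{\beta+(D+1)\mathbf 1_S-D\mathbf 1_{\{l\}}},\qquad\text{with every }c_l\ne0.$$
In graded lexicographic order with $x_1>\dots>x_d$, the leading monomial is the one with $l=\max S$.

Suppose $|\alpha|\le n$ and $\alpha_j>D$ for all $j$ in some set $S$ of size $s+1$. Put $l=\max S$ and $\beta=\alpha-(D+1)\mathbf 1_S+D\mathbf 1_{\{l\}}$. Then $(S,\beta)$ is an allowed pair, and $x^\alpha$ is the leading monomial of $J_{S,\beta}(q)$.

Polynomials with distinct leading monomials are independent. The codimension is thus at most the number of monomials in $\mathcal P_n$ having at least $d-s$ exponents in $\{0,\dots,D\}$. This number is at most $K$. ∎

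**Lemma 2:** If $n\ge D$, there is a variety $X\subset\mathbb C^M$ that contains the moment vector of every unit and satisfies $\kappa(X)\le C_d\,n^sD^{d-s}$.

Proof: The coefficients of $q$ range over $\mathbb C^a$, where $a=s\binom{D+d}{d}$. Consider the equations $\mu(J_{S,\beta}(q))=0$ in $(q,\mu)\in\mathbb C^a\times\mathbb C^M$. They are linear in $\mu$ and have degree at most $s$ in $q$.

Let $\rho$ be the largest rank of this linear system as $q$ varies. Lemma 1(b) gives $\rho\ge M-K$. Choose a $\rho\times\rho$ minor that is not identically zero, and let $U\subset\mathbb C^a$ be the set where it is nonzero. Over $U$, the corresponding $\rho$ equations define a set
$$Z^\circ\cong U\times\mathbb C^{M-\rho}.$$
Its closure $Z$ is a variety of dimension $t=a+M-\rho\le a+K$.

A generic affine subspace of codimension $t$ meets $Z$ in $\deg Z$ points. All of them lie in $Z^\circ$, because $Z\setminus Z^\circ$ has smaller dimension. They are therefore isolated solutions of the $\rho$ chosen equations together with $t$ affine equations. By (V3),
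$$\deg Z\le s^a\binom{a+M}{a}.$$
Since $a$ has order $D^d$ and $M\le(2n)^d$, we obtain
$$\log\deg Z\le a\log\big(es(1+M/a)\big)\le C_dD^d\big(1+\log(n/D)\big)\le C_d\,n^sD^{d-s}.$$
The dimension $t\le a+K$ obeys a bound of the same form. Let $X$ be the closure of the projection of $Z$ to $\mathbb C^M$. By (V1), $\kappa(X)\le\kappa(Z)$.

By Lemma 1(a), $X$ contains the moment vector of $\sigma\circ q$ whenever $\sigma$ is smooth and $q$ is a real point of $U$. Such points are dense in $\mathbb R^a$ and $X$ is closed, so the same holds for every real $q$. Finally, smooth compactly supported functions are dense in $L^1(q_*dx)$. This extends the conclusion to every unit. ∎

**Lemma 3:** For every $\delta\in(0,1)$ there is $\kappa_\delta>0$, depending only on $\delta$, with the following property. Let $Y\subset\mathbb C^L$ be a variety with $\kappa(Y)\le\kappa_\delta L$, and let $\xi$ be uniform in $\{\pm1\}^L$. With probability at least $1-e^{-\delta^2L/16}$,
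$$\|\xi-v\|_1\ge(1-\delta)L\qquad\text{for all }v\in Y\cap\mathbb R^L.$$

Proof: Only vectors with $\|v\|_1\le2L$ need be considered. Fix $0<\theta\le\delta/4$ with $\theta\log(e/\theta)\le\delta^2/32$. For such a vector, the set $I=\{i:|v_i|\le2/\theta\}$ omits at most $\theta L$ indices. The number of possible sets $I$ is at most $(e/\theta)^{\theta L}\le e^{\delta^2L/32}$.

For each possible $I$, choose a maximal $(\delta\sqrt L/4)$-separated subset $\mathcal N_I$, in the Euclidean norm, of
$$\{v_I:\ v\in Y\cap\mathbb R^L,\ \|v_I\|_\infty\le2/\theta\}.$$
Its points lie on the closure of a coordinate projection of $Y$. The open balls of radius $\delta\sqrt L/8$ around them are disjoint, and they lie in a ball of radius $(2/\theta+\delta/8)\sqrt L$. Facts (V1) and (V4) give
$$|\mathcal N_I|\le(\deg Y)\left(1+\frac{16}{\theta\delta}\right)^{2\dim Y}\le e^{\delta^2L/32},$$
provided $\kappa_\delta$ is small enough.

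For $z\in\mathcal N_I$, let $\hat z_i$ be $z_i$ clipped to $[-1,1]$. Then $|\xi_i-z_i|\ge1-\xi_i\hat z_i$. By Hoeffding's inequality, the event $\sum_{i\in I}\xi_i\hat z_i>\delta L/2$ has probability at most $e^{-\delta^2L/8}$. With probability at least $1-e^{-\delta^2L/16}$, none of these events occurs.

In that case, given $v$, take its set $I$ and a point $z\in\mathcal N_I$ within $\delta\sqrt L/4$ of $v_I$. Then $\|v_I-z\|_1\le\delta L/4$, and
$$\|\xi-v\|_1\ge(1-\theta)L-\frac{\delta L}2-\frac{\delta L}4\ge(1-\delta)L.\qquad∎$$

**Lemma 4:** For $m\ge1$ and $\delta\in(0,1)$ there are an integer $n$ with $m\le n\le C_{d,\delta}m$ and polynomials $\phi_\nu\in\mathcal P_n$ such that, on $\Omega$,
$$\phi_\nu\ge0,\qquad\sum_\nu\phi_\nu\le1,\qquad\sum_\nu\|\phi_\nu-\mathbf 1_{Q_\nu}\|_1\le2\delta.$$

Proof: Let $l$ be the least odd integer with $l\ge32d^2m/\delta^2$. The Chebyshev polynomial $T_l(t)=\pm\sin(l\arcsin t)$ is divisible by $t$, and $|T_l(t)/t|\ge2l/\pi$ for $|t|\le1/l$. Hence $w(t)=c_l(T_l(t)/t)^2$ is a probability density on $[-1,1]$ for some $c_l\le2/l$. Its mass outside $[-\rho,\rho]$ is at most $4/(l\rho)$.

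Put $n=2dl$ and
$$\phi_\nu(x)=\int_{Q_\nu}\prod_jw(x_j-y_j)\,dy.$$
For $x\in\Omega$ this is the probability that $x-Z\in Q_\nu$, where $Z$ has independent coordinates with density $w$. The first two properties follow.

Now let $x$ be uniform in $\Omega$ and take $\rho=\delta/(4dm)$. The point $x-Z$ leaves the cell of $x$ with probability at most
$$d\left(2\rho m+\frac4{l\rho}\right)\le\delta.$$
Thus $\sum_\nu\int_{Q_\nu}\phi_\nu\ge1-\delta$. Both $\sum_\nu\int_{Q_\nu}(1-\phi_\nu)$ and $\sum_\nu\int_{\Omega\setminus Q_\nu}\phi_\nu$ are then at most $\delta$. ∎

**Proof of Theorem 1:** Put $L=m^d$ and $\delta'=\delta/3$. Take $n$ and $\phi_\nu$ from Lemma 4 with parameter $\delta'$. If $A\ge1$, then $n\ge m\ge D$. Define
$$v(g)=\Big(L\int_\Omega g\phi_\nu\Big)_\nu\in\mathbb R^L.$$
Lemma 4 gives $\|v(g)\|_1\le L\|g\|_1$ and $\|v(b_\xi)-\xi\|_1\le2\delta'L$.

For $F\in\mathcal M(N,D,s)$, the vector $v(F)$ is a fixed linear function of the moment vectors of its units. By Lemma 2 and (V1), all these vectors lie on one variety $Y$, independent of $\xi$, with
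$$\kappa(Y)\le C_dNn^sD^{d-s}\le C_{d,\delta}\,(R/m)^{d-s}L.$$
For $A$ large enough, this is at most $\kappa_{\delta'}L$. By Lemma 3, with the stated probability every $F$ satisfies
$$L\|b_\xi-F\|_1\ge\|\xi-v(F)\|_1-2\delta'L\ge(1-\delta)L.\qquad∎$$

### 3.2 Theorem 2

**Key Idea for Proving Theorem 2:** A polynomial staircase of degree $D$ can separate about $D/\log(2ND)$ intervals on each axis. We use it to send different cells to disjoint parts of the domain of each activation. The same units can then carry an independent conventional approximation on every cell. Polynomial cutoffs suppress the errors between cells, and a divided difference absorbs the cutoffs into the units.

**Lemma 5:** For each $k\ge1$ there are $B\le Ck^{d-s}$ matrices $A_i\in[-1,1]^{s\times d}$ of rank $s$ with the following property. Suppose $g\in\mathcal F_r^d$ and its derivatives of order $r$ are bounded by $\eta\le1$. Then there are smooth functions $G_i$ on $\mathbb R^s$ such that
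$$\Big\|g-\sum_iG_i\circ A_i\Big\|_{L^\infty(\Omega)}\le C\eta k^{-r},\qquad |G_i|+|\nabla G_i|\le Ck^{d+1}.$$

The rate is known [6]. We include a proof because we need the polynomial bound on the $G_i$.

Proof: The Taylor polynomial of $g$ of degree $r-1$ is a combination, with bounded coefficients, of powers of finitely many fixed linear forms. Scale each form and complete it to a matrix of rank $s$ with entries in $[-1,1]$. Cut off the resulting outer functions smoothly outside $[-d,d]$. This represents the Taylor polynomial with at most $C$ terms.

The remainder has $W^{r,\infty}$ norm at most $C\eta$. It is therefore within $C\eta k^{-r}$ of a sum
$$\sum_{\|\omega\|_\infty\le k}c_\omega e^{\mathrm i\omega\cdot y},\qquad|c_\omega|\le C\eta.$$
Put $T=\{1,\dots,d-s+1\}$. For each $\omega$, choose $j\in T$ maximizing $|\omega_j|$. Then
$$\omega\cdot y=\omega_j\Big(y_j+\sum_{l\in T\setminus\{j\}}t_ly_l\Big)+\sum_{l\notin T}\omega_ly_l,\qquad|t_l|\le1.$$

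Interpolate each factor $e^{\mathrm i\omega_jt_ly_l}$ in the variable $t_l$ at the $3k$ Chebyshev nodes. The Lagrange basis polynomials are bounded by $2$ on $[-1,1]$. Since $|\omega_jy_l|\le k$, the error in each factor is at most
$$\frac{4(k/2)^{3k}}{(3k)!}\le4\cdot8^{-k}.$$
Thus $e^{\mathrm i\omega\cdot y}$ is within $C8^{-k}$ of a combination of waves, with coefficients at most $2^d$, each of which is a function of
$$\Big(y_j+\sum_{l\in T\setminus\{j\}}\theta_ly_l,\ (y_l)_{l\notin T}\Big)$$
for a tuple $\theta$ of nodes. There are at most $d(3k)^{d-s}$ such linear maps, all of rank $s$.

Collect the waves belonging to each map and take real parts. The added error is at most $C\eta k^d8^{-k}\le C\eta k^{-r}$. Each outer function has at most $(2k+1)^d$ terms, with bounded coefficients and frequencies at most $k$ in each variable. This gives the stated bounds. ∎

**Proof of Theorem 2:** Fix integers $m,k\ge1$ and put $\zeta=(2mk)^{-(r+2d+1)}$.

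*Step 1: cutoffs and staircases.* There is a polynomial $h:[-1,1]\to[0,1]$ of degree at most $C_1m\log(2mk)$, where $C_1=C_1(d,r)\ge2$, such that
$$|h(t)-\mathbf 1_{t>0}|\le\zeta\qquad\text{for }|t|\ge1/(2m).$$
Indeed, Jackson's theorem gives such a polynomial of degree $O(m)$ with error $1/3$. Composing it with $u\mapsto\Pr[\operatorname{Bin}(l,u)>l/2]$, for $l=O(\log(1/\zeta))$, reduces the error to $\zeta$.

Put $h_0=1$, $h_\nu(t)=h(t-\nu/m)$ for $0<\nu<m$, and $h_\nu=0$ for $\nu\ge m$. For $0\le\nu<m$, let
$$I_\nu=\Big[\frac{\nu-1/2}{m},\frac{\nu+3/2}{m}\Big].$$
On $[0,1]$, the difference $h_\nu-h_{\nu+1}$ is bounded by one, and by $\zeta$ outside $I_\nu$. For $a\in\{0,1,2\}$, define
$$p_a=\sum_{\nu\equiv a}(h_\nu-h_{\nu+1}),\qquad\psi_a=\sum_{\nu\equiv a}h_{\nu+2},$$
where the sums run over $0\le\nu<m$ and congruences are modulo $3$. On $[0,1]$ we have:

- $p_0+p_1+p_2=1$ and $|p_a|\le2$;
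- $|p_a|\le m\zeta$ outside $\bigcup_{\nu\equiv a}I_\nu$;
- $|\psi_a-\lfloor\nu/3\rfloor|\le m\zeta$ on $I_\nu$ whenever $\nu\equiv a$.

*Step 2: addresses.* For $\mathbf a\in\{0,1,2\}^d$, put
$$P_{\mathbf a}(x)=\prod_jp_{a_j}(x_j),\qquad\Psi_{\mathbf a}(x)=\sum_jm^{j-1}\psi_{a_j}(x_j).$$
Call $I_{\boldsymbol\nu}=\prod_jI_{\nu_j}$ a box of class $\mathbf a$ if $\boldsymbol\nu\equiv\mathbf a$. On its intersection with $\Omega$, the function $\Psi_{\mathbf a}$ is within $dm^d\zeta$ of the integer
$$z_{\boldsymbol\nu}=\sum_jm^{j-1}\lfloor\nu_j/3\rfloor.$$
Different boxes of one class have different integers.

Extend $f$, rescale each box to $\Omega$, and apply Lemma 5 to a constant multiple of the result. This gives functions $G_{\boldsymbol\nu,i}$, with values and gradients bounded by $Cmk^{d+1}$, such that
$$\Big|f(x)-\sum_iG_{\boldsymbol\nu,i}(A_ix)\Big|\le C(mk)^{-r}\qquad\text{on }I_{\boldsymbol\nu}.$$

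Let $e_1$ be the first basis vector of $\mathbb R^s$. Fix a smooth function $\chi$ that equals one on $[-d,d]$ and is supported in $(-2d,2d)$. Define
$$q_{\mathbf a,i}(x)=A_ix+4d\,\Psi_{\mathbf a}(x)e_1,$$
$$\sigma_{\mathbf a,i}(y)=\sum_{\boldsymbol\nu\equiv\mathbf a}\chi(y_1-4dz_{\boldsymbol\nu})\,G_{\boldsymbol\nu,i}(y-4dz_{\boldsymbol\nu}e_1).$$
The summands have disjoint supports, so $\sigma_{\mathbf a,i}$ and its gradient are bounded by $Cmk^{d+1}$. Since $|(A_ix)_1|\le d$ on $\Omega$, we also have
$$\sigma_{\mathbf a,i}(A_ix+4dz_{\boldsymbol\nu}e_1)=G_{\boldsymbol\nu,i}(A_ix).$$

Put $F_{\mathbf a}=\sum_i\sigma_{\mathbf a,i}\circ q_{\mathbf a,i}$. At points of $\Omega$ in a box of class $\mathbf a$,
$$|f-F_{\mathbf a}|\le C(mk)^{-r}+Cm^{d+1}k^{2d+1}\zeta\le C(mk)^{-r}.$$
At all other points of $\Omega$, $|P_{\mathbf a}|\le2^dm\zeta$ and $|f-F_{\mathbf a}|\le Cmk^{2d+1}$. Since $\sum_{\mathbf a}P_{\mathbf a}=1$, it follows that
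$$\Big\|f-\sum_{\mathbf a}P_{\mathbf a}F_{\mathbf a}\Big\|_\infty\le C(mk)^{-r}.$$

*Step 3: removing the multipliers.* For one term $P_{\mathbf a}\cdot\sigma(q)$, choose a smooth $\Phi$ with $\partial_1^d\Phi=\sigma$. Uniformly on $\Omega$,
$$P_{\mathbf a}(x)\sigma(q(x))=\lim_{\lambda\to0}\lambda^{-d}\sum_{S\subset\{1,\dots,d\}}(-1)^{d-|S|}\,\Phi\Big(q(x)+\lambda\sum_{j\in S}p_{a_j}(x_j)e_1\Big).$$
Every inner polynomial on the right is separable and has degree at most $C_1m\log(2mk)$. Taking $\lambda$ small, we obtain error $C(mk)^{-r}$ with $6^dB\le C_2k^{d-s}$ units.

*Step 4: parameters.* Let $N_0=C_2$, and choose
$$k=\big\lfloor(N/C_2)^{1/(d-s)}\big\rfloor,\qquad m=\Big\lfloor\frac{D}{C_1\log(2ND)}\Big\rfloor.$$
If $m\ge1$, then $m\le D$ and $k\le N$. The construction has degree at most $D$ and error at most $C(\log(2ND)/R)^r$.

Lemma 5 alone always gives error $Ck^{-r}\le C(D/R)^r$. This proves the other half of the minimum. It also covers the case $m=0$, where $D<C_1\log(2ND)$. ∎

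### 3.3 Theorem 3

**Key Idea for Proving Theorem 3:** A smoothed checkerboard with cells of side $1/m$ belongs to $\mathcal F_r^d$ after multiplication by $cm^{-r}$.

**Proof of Theorem 3:** Apply Theorem 1 with $\delta=1/2$ and $m=\lceil AR\rceil$, and fix signs for which its conclusion holds. Choose a smooth function $0\le\varphi\le1$, supported in $(0,1)^d$, with $\int\varphi\ge3/4$. The function
$$g(x)=\sum_\nu\xi_\nu\varphi(mx-\nu)$$
is within $1/4$ of $b_\xi$ in $L^1$. Its distance from $\mathcal M(N,D,s)$ is therefore at least $1/4$. Moreover, $cm^{-r}g\in\mathcal F_r^d$, and $\mathcal M(N,D,s)$ is invariant under scalar multiplication. Hence $E_p\ge E_1\ge cR^{-r}$.

A polynomial of degree at most $D$ is a single unit, so Jackson's theorem gives
$$E_\infty\le CD^{-r}=C\big(N^{1/(d-s)}/R\big)^r.$$
This proves the upper bound for $N<N_0$. Together with Theorem 2, it proves the upper bound for $N\ge N_0$. ∎

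We can now size the three architectures of [4].

**Corollary 1:** Suppose that every $f\in\mathcal F_r^d$ must be approximated within $\epsilon$ in $L^p$, and let $\epsilon\to0$.

1. With free activations, one hidden layer needs $\Theta(\epsilon^{-(d-1)/r})$ quadratic neurons. This is the same order as for conventional neurons.
2. If $d\ge5$ and $p<\infty$, a sum of separate ReLU quadratic networks of width four and unrestricted depth needs $\Theta(\epsilon^{-(d-4)/r})$ summands.
3. A superposition $\sum_{i\le N}\sigma_i\big(\sum_jh_{ij}(x_j)\big)$ with fixed $N$ and polynomial $h_{ij}$ needs inner degree $\Omega(\epsilon^{-1/r})$. For $N\ge N_0$, degree $O(\epsilon^{-1/r}\log(1/\epsilon))$ suffices.

Proof: The lower bounds follow from Theorem 3. For item 2, each summand is a continuous function of its four first-layer pre-activations, so it is a unit with $D=2$ and $s=4$.

The upper bounds in items 1 and 3 follow from Lemma 5 and Theorem 2, respectively. For item 2, apply Lemma 5 with $s=4$. Each $A_i$ has rank four, so it maps Lebesgue measure on $\Omega$ to a compactly supported measure with bounded density. Conventional ReLU networks of width four are dense in $L^p$ of a four-dimensional cube for $p<\infty$ [16]. They therefore approximate each $G_i\circ A_i$ arbitrarily well. ∎

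### 3.4 Theorem 4

**Key Idea for Proving Theorem 4:** The constants in Lemma 2 grow exponentially with $d$. For quadratic neurons and Gaussian inputs, the moments can instead be computed explicitly. This gives a much smaller variety, to which Lemma 3 applies.

**Proof of Theorem 4:** Item 1 is classical [12]. Choose $H$ linear forms whose $n$-th powers span the homogeneous polynomials of degree $n$. By differentiation, their $j$-th powers span the homogeneous polynomials of degree $j$ for every $j\le n$. Grouping the powers of each form represents $f$.

For item 2, absorb constants into the activation and write $q(x)=x^{\mathsf T}Qx+b\cdot x$, with $Q$ real symmetric. For real $t$, put $\Sigma=(I-2\mathrm itQ)^{-1}$. The Gaussian integral formula gives
$$\int e^{u\cdot x+\mathrm itq(x)}\,d\gamma=Z(t)\exp\big(\tfrac12u^{\mathsf T}\Sigma u+\mathrm it\,u^{\mathsf T}\Sigma b\big),$$
where $Z(t)$ does not depend on $u$.

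Differentiate at $u=0$. Each moment of $e^{\mathrm itq}$ of degree at most $n$ equals $Z(t)$ times a sum of products of at most $n$ entries of $\Sigma$ and $\mathrm it\Sigma b$. By Cramer's rule, each such entry is a polynomial of degree at most $d$ in $(tQ,tb)$, divided by $\det(I-2\mathrm itQ)$. The Gaussian moment vector is therefore a scalar multiple of $V(tQ,tb)$, for one fixed polynomial map $V$ of degree at most $nd$.

Let $V_0,\dots,V_{nd}$ be the homogeneous parts of $V$. The moment vector of $e^{\mathrm itq}$ lies in the complex span of the vectors $V_j(Q,b)$. The functions $y\mapsto e^{\mathrm ity}$ span a dense subspace of $L^2(q_*\gamma)$. Hence the same conclusion holds for every $\sigma\circ q\in L^2(\gamma)$.

All these moment vectors thus lie in the image of the map
$$(Q,b,\lambda)\mapsto\sum_{j=0}^{nd}\lambda_jV_j(Q,b).$$
This map has degree at most $nd+1$, and its number of variables is
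$$d(d+3)/2+nd+1\le2d(n+d).$$

For a sum $F$ of $N$ neurons, put $v(F)=\sqrt M\,(\langle F,h_\alpha\rangle)_{|\alpha|\le n}$. By (V1) and (V2), these vectors lie on a variety $Y$ with
$$\kappa(Y)\le2Nd(n+d)\log(nd+1).$$
Since $M=H(n+d)/d$, the choice $c_\delta=\kappa_\delta/2$ ensures $\kappa(Y)\le\kappa_\delta M$. Bessel's inequality and Lemma 3 now give, with the stated probability,
$$\|f-F\|_{L^2(\gamma)}\ge M^{-1/2}\|\xi-v(F)\|_2\ge M^{-1}\|\xi-v(F)\|_1\ge1-\delta.\qquad∎$$

## 4 Discussions and Conclusion

Theorems 1–3 give an exchange rate between the degree of a neuron and the width of a network. Up to logarithms, a neuron of degree $D$ is worth $D^{d-1}$ conventional neurons in worst-case approximation. This connects Maiorov's theorem at $D=1$ with the bounded-width regime of Kolmogorov's theorem as $D\to\infty$.

The exponential separation in [4] depends on the structure of its target. In fixed dimension, quadratic neurons can change only the constant in the worst-case width. By Theorem 4, their saving on a typical polynomial target is at most $O(d^2\log(nd))$, in every dimension.

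Three limitations remain. The factor $\Lambda^r$ separates our bounds when $N$ and $D$ both grow. The hard functions are random rather than explicit. Finally, the one-hidden-layer upper bounds use freely chosen activations. For a prescribed activation such as ReLU, the lower bounds still hold but need not be attained.
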